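# THE COMPLEXITY OF DECOMPOSITION ALGORITHMS FOR MONOTONE SYSTEMS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [Appl. Math. (Warsaw), DOI 10.4064/am2563-10-2025], a projection algorithm for a system of two variational inequalities was proved to converge under Lipschitz conditions in both variables. We ask whether such conditions can be traded for the ability to solve each inequality exactly while the other unknown is frozen. For continuous monotone systems bounded by 1 on a product of unit balls in dimension $d\ge100$, they cannot. The best deterministic algorithm of this kind needs $\Theta(d\log(1+1/(d\varepsilon^2)))$ rounds to reach gap $\varepsilon\le1$, which is also the cost with plain operator evaluations. The order $\varepsilon^{-2}$ persists for randomized algorithms that freeze only feasible points, on the nonnegative part of a high-dimensional ball. Exact solves do help if one operator is Lipschitzian in its own unknown and the hypotheses hold with that unknown in the doubled ball. Then $O(\varepsilon^{-4/3})$ rounds suffice. This is optimal for deterministic algorithms with feasible frozen points, in the worst case over constraint sets in $\ell_2$.

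2020 *Mathematics Subject Classification*: Primary 47J20; Secondary 65K15, 90C60.

*Key words and phrases*: system of variational inequalities, decomposition algorithm, monotone operator, saddle point, oracle complexity.

## 1. Introduction

Equilibrium problems with two decision makers lead to two coupled variational inequalities. A standard way to treat them is decomposition: one unknown is frozen and the inequality for the other is solved [16]. This paper determines how much can be gained in this way when Lipschitz conditions are missing.

Let $K$ be a closed convex subset of a real Hilbert space $H$. M. A. Noor and K. I. Noor [14] introduced a system involving mappings $T_1,T_2,g,h$ and parameters $\rho,\eta>0$. When $K\subset g(H)\cap h(H)$, it asks for $(x^*,y^*)\in K\times K$ such that

$$\begin{cases}\langle A_1(x^*,y^*),v-x^*\rangle\ge0,&\forall v\in K,\\ \langle A_2(x^*,y^*),v-y^*\rangle\ge0,&\forall v\in K,\end{cases}\tag{1.1}$$

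where
$$A_1(x,y)=\rho T_1(y,x)+x-g(y),\qquad A_2(x,y)=\eta T_2(x,y)+y-h(x).$$
Every operator $A=(A_1,A_2)$ has this form. Benhadid [1] corrected the analysis of [14] by imposing Lipschitz conditions in each variable; his hypotheses make $I-A$ a contraction. For univariate $T_1,T_2$ he needed less from an algorithm that solves the second inequality exactly. This suggests that exact solves might replace Lipschitz conditions more generally.

For bounded monotone operators on bounded sets, accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ evaluations in high dimension [12]. The classical hard instances depend on one unknown only, so a single exact solve disposes of them. Proximal steps reduce the cost of nonsmooth saddle problems to $O(\varepsilon^{-1})$ in several cases: when the coupling is bilinear [3], when it is smooth [5], and when one partial gradient is Lipschitzian in both variables [2]. They give a similar gain for sums of nonsmooth functions [19]. The recent results for Hölder data in [13] also assume bilinear coupling.

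As far as we know, the best previous lower bound that survives exact solves in this setting is the bilinear one, of order $\varepsilon^{-1}$ [8, 15]. We close the gap between $\varepsilon^{-1}$ and $\varepsilon^{-2}$.

* Without Lipschitz bounds, exact solves give deterministic algorithms on the unit ball at most a constant-factor advantage. This holds for every dimension $d\ge100$ and every accuracy (Theorem 3.2 and Corollary 3.3).
* Randomization does not improve the order $\varepsilon^{-2}$ on the nonnegative part of a high-dimensional ball, if the frozen points are feasible (Theorem 3.4).
* Suppose that $A_1$ is Lipschitzian in $x$, that is, $T_1$ is Lipschitzian in its second variable, and that the hypotheses hold for $x$ in the doubled ball. Then $O(\varepsilon^{-4/3})$ rounds suffice. Deterministic algorithms with feasible frozen points cannot improve this for all $K\subset\ell_2$ (Theorem 3.7).

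The lower bounds use the resisting oracles of [12] and the small offsets of [9]. They are based on the classical game in which the larger number wins. That game was used against the double oracle algorithm in [20]; see also [6] for best-response oracles in finite games. The new ingredient is Proposition 2.5, which turns nested intervals with concave endpoints into a Lipschitzian convex–concave game. Once an inter val has collapsed at a point, whole slices of the game through that point say nothing about the later intervals.

## 2. Preliminaries

We write $B$ for the closed unit ball of $H$ and put $Z=K\times K$. Unless stated otherwise, $\emptyset\ne K\subset B$.

**Definition 2.1.** An operator $A$ is *monotone* if $\langle A(z)-A(w),z-w\rangle\ge0$ for all $z,w$ in its domain. The class $\mathcal M(K)$ consists of the continuous monotone operators $A:Z\to H\times H$ with $\|A(z)\|\le1$ on $Z$. The *gap* of $z\in Z$ is
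$$\operatorname{gap}(z)=\sup_{w\in Z}\langle A(w),z-w\rangle .$$

The gap is nonnegative and vanishes exactly at the solutions of (1.1).

**Definition 2.2.** The *saddle operator* of a differentiable convex–concave function $F$ is $(\nabla_xF,-\nabla_yF)$.

A saddle operator is monotone, and its gap is at most the duality gap of $F$. Hence our lower bounds also apply to the duality gap.

**Proposition 2.3.** *Let $\gamma$ be the Gaussian measure $N(0,I/D)$ on $\mathbb R^D$.*

(i) *Let $P$ be convex with $\gamma(P)>0$. A half-space whose boundary contains the barycentre of $\gamma|_P$ carries at most the fraction $1-1/e$ of $\gamma(P)$.*

(ii) *The measure of a finite intersection of symmetric slabs is at least the product of their measures.*

(iii) *If $V$ is symmetric and convex and $0<s\le1$, then $\gamma(w+sV)\ge e^{-D\|w\|^2/2}s^D\gamma(V)$.*

Part (i) is Grünbaum's inequality for log-concave measures [7], and (ii) is Šidák's inequality [17]. For (iii), average the density at $w+sv$ and $w-sv$ and change variables.

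**Definition 2.4.** A *ladder* on $\mathbb R^d$ consists of a number $\Delta>0$, a function $b_0$, and *steps* $(t_j,b_j)$ for $1\le j\le J$. All these functions are concave and 1-Lipschitzian, and
$$t_j\ge b_{j-1},\qquad b_j\ge b_{j-1}\qquad\text{on }\mathbb R^d.\tag{2.1}$$

Given a ladder, put $a_0=b_0+\Delta$ and $a_j=\min\{a_{j-1},t_j\}$, and define
$$q_j=a_j,\qquad q_{2J+1-j}=\min\{a_j,b_j\}\qquad(0\le j\le J),$$
$$f(x,y)=\frac1\Delta\sum_{j=0}^{2J}\big[q_j(x)q_{j+1}(y)-q_{j+1}(x)q_j(y)\big]-b_0(x)+b_0(y).\tag{2.2}$$

Fix $R,r>0$ and an even smooth probability density $\varphi$ on $\mathbb R^{2d}$ supported in the ball of radius $r$. Set
$$F(z)=\frac{(f*\varphi)(Rz)}{3R}.$$

**Proposition 2.5.** (i) *The function $F$ is smooth and convex–concave, and its saddle operator satisfies $\|A\|\le1$ everywhere.*

(ii) *Say that step $k$ stops a vector $u$ if $t_k(Ru)\le b_k(Ru)-2r$. In that case the restrictions of $F$ and $A$ to $\{u\}\times\mathbb R^d$ and to $\mathbb R^d\times\{u\}$ are the same as for the ladder truncated after step $k$.*

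(iii) *If all $q_j$ are affine on the ball of radius $r$ about $w$, then*
$$A(w/R,w/R)=-\frac{(p,p)}{3\Delta},\qquad p=\sum_{j=0}^{2J}\big(q_j(w)-q_{j+1}(w)\big)\nabla(q_j+q_{j+1})(w).\tag{2.3}$$

*Proof.* By (2.1),
$$\min\{a_j,b_j\}=\min\{a_{j-1},t_j,b_j\}\ge\min\{a_{j-1},b_{j-1}\}.$$
Therefore
$$b_0+\Delta=q_0\ge q_1\ge\dots\ge q_{2J+1}=b_0,\tag{2.4}$$
and each $q_j$ is concave and 1-Lipschitzian. Expanding and telescoping shows that
$$f(x,y)=\Delta+2b_0(y)-\sum_{j=0}^{2J}\frac{q_j(y)-q_{j+1}(y)}{\Delta}\,\big(q_j(x)+q_{j+1}(x)\big).\tag{2.5}$$
The fractions are nonnegative and sum to 1, so $f(\cdot,y)$ is convex and 2-Lipschitzian. Since $f(x,y)=-f(y,x)$, the function $f(x,\cdot)$ is concave and 2-Lipschitzian. Convolution preserves these properties, and $2\sqrt2<3$. This proves (i).

Suppose that step $k$ stops $u$, and let $\|x-Ru\|\le r$. Then $a_k(x)\le t_k(x)\le b_k(x)$. By (2.4), $q_j(x)=a_k(x)$ for $k\le j\le2J+1-k$. The terms of the sum in (2.2) with $k\le j\le2J-k$ thus telescope to
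$$a_k(x)\big(\min\{a_k,b_k\}(y)-a_k(y)\big).$$
Neither this expression nor any other term involves a step after the $k$th. The values of $f*\varphi$ and $f*\nabla\varphi$ on $\{Ru\}\times\mathbb R^d$ involve only such $x$. Together with antisymmetry, this gives (ii).

In (iii), $\nabla f$ is affine on the ball of radius $r$ about $(w,w)$. Since $\varphi$ is even, convolution does not change its value at the centre. Now use (2.5) and antisymmetry. ∎

## 3. Main results

We study the following general scheme.

**Algorithm 3.1** (block algorithm with $N$ rounds). For $n=1,\dots,N$, choose $(x_n,y_n)\in Z$ by any rule based on the earlier answers, and receive the two entire mappings
$$A_1(\cdot,y_n):K\to H,\qquad A_2(x_n,\cdot):K\to H.$$
Finally, return a point $\hat z=(\hat x,\hat y)\in Z$. The set $K$ is known, and all computation is free.

**Special cases**

(1) We call the algorithm *pointwise* if it uses only the values $A(x_n,y_n)$. Examples are [1, Algorithm 3.1], the extragradient method and cutting-plane methods.

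(2) Solving the frozen inequalities exactly gives the Jacobi and Gauss–Seidel methods, including [1, Algorithm 3.8]. Any regularization, averaging or use of earlier rounds is allowed.

(3) For saddle operators we obtain best-response, double oracle and partial proximal methods.

Our main theorem says that on $\mathcal M(B)$ the whole deterministic class is no faster than special case (1), up to a constant factor in $N$.

**Theorem 3.2.** *Let $H=\mathbb R^d$ with $d\ge100$, or let $H=\ell_2$ and $d=\infty$. For $N\ge1$, let $E(N,d)$ be the infimum, over deterministic block algorithms with $N$ rounds, of the worst gap on $\mathcal M(B)$. There are absolute constants $c,C>0$ such that*
$$\frac{c\,e^{-CN/d}}{\sqrt{\min\{N,d\}}}\le E(N,d)\le\frac{8\,e^{-N/(5d)}}{\sqrt{\min\{N,d\}}}.\tag{3.1}$$
*The upper bound is attained by a pointwise algorithm.*

*The lower bound holds already for saddle operators of smooth functions $F$. It remains valid if $x_n,y_n$ may be any points of $H$ and the algorithm receives $F$ and both components of $A$ on all of $H\times\{y_n\}$ and $\{x_n\}\times H$.*

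*Proof.* We first prove the lower bound for finite $d$, by building a ladder while the algorithm runs.

*Step 1: Notation.* Put
$$k=\lfloor d/100\rfloor,\quad L=\lceil2N/k\rceil,\quad\theta=10^{-5},\quad\sigma=\frac{10-7\theta}{88-90\theta}<\frac18,$$
$$R=101\sqrt d,\qquad r=\frac{\theta^L}{2k}.$$
For $\xi\in\mathbb R^d$ let
$$\ell_i(\xi)=\xi_i-\frac1d\sum_{j=1}^d\xi_j,\qquad m(\xi)=\min_i\min\{\ell_i(\xi),\,200-\ell_i(\xi)\}.$$
These functions are concave and 1-Lipschitzian. Since $\sum_i\ell_i=0$, we have $m\le0$. Also
$$-m\le\max_i|\ell_i|\le200-m.\tag{3.2}$$

The ladder has stages $s=0,\dots,L$. Stage $s$ uses a coordinate $\xi^s(x)$ and a height scale $\Gamma_s$, defined by
$$\xi^0(x)=x,\quad\xi^{s+1}=101(\xi^s-\zeta_s),\qquad\Gamma_0(u)=u,\quad\Gamma_{s+1}(u)=\Gamma_s(2+\theta u).$$
The vector $\zeta_s$ will be chosen at the end of stage $s$. A function $\phi$ written *in the units of stage $s$* stands for $x\mapsto\Gamma_s(\phi(\xi^s(x)))$. This substitution preserves concavity and multiplies Lipschitz constants by $(101\theta)^s\le1$.

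*Step 2: The ladder.* Let $\Delta=97$ and $b_0=\min\{m,-7\}$. When any stage begins, the last function $b_j$ will equal $\min\{m,-7\}$ in the units of that stage. In the same units, a stage $s<L$ consists of the following steps.

(a) The step $(90,\ m)$.

(b) For $j=1,\dots,k$, the step $\big(\phi_j+(j-1)/k,\ m+j/k\big)$. To choose $\phi_j$, let $u$ be the next untreated vector in the list $x_1,y_1,x_2,y_2,\dots$, or $u=0$ if all $2N$ vectors have been treated. Take for $\phi_j$ one of the functions $\ell_i$, $200-\ell_i$ that equals $m$ at $\xi^s(Ru)$.

(c) Let $I$ be the set of $i$ such that $\ell_i$ was used in (b). Choose $i_0\notin I$, put $\zeta_s=100\sum_{i\in I}e_i-3e_{i_0}$, and add the step
$$\big(30-\sigma\ell_{i_0},\ \ 2+\theta\min\{m(\xi^{s+1}),-7\}\big).$$

Condition (2.1) is clear for (a) and (b). For (c), both functions must be at least $m+1$. For the first,
$$30-\sigma\ell_{i_0}\ge5+\sigma(200-\ell_{i_0})\ge5+\sigma m\ge1+m.$$
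For the second, we have $|\ell_i(\zeta_s)|\le103$, so (3.2) gives
$$\theta\min\{m(\xi^{s+1}),-7\}\ge-101\,\theta\,\big(303-m(\xi^s)\big)\ge m(\xi^s)-1.$$

In a step of type (b), the second function exceeds the first at $Ru$ by $\theta^s/k\ge2r$. So that step stops $u$. By Proposition 2.5(ii), we can answer each round as soon as its two vectors have been treated, and the answer remains correct however the ladder is completed.

After the algorithm returns $(\hat x,\hat y)$ and stage $L-1$ is complete, choose $\varsigma\in\{-1,1\}$ with
$$\varsigma\big[\ell_1(\xi^L(R\hat x))+\ell_1(\xi^L(R\hat y))\big]\le0.\tag{3.3}$$
Stage $L$ consists, in its own units, of the two steps
$$\big(90,\ \min\{m,-7\}\big),\qquad\big(10+\varsigma\ell_1/100,\ \min\{m,-7\}\big).$$
They satisfy (2.1), because $10+\varsigma\ell_1/100\ge8+m/100\ge m$ by (3.2).

*Step 3: A test point.* Define $w$ by $\xi^L(w)=\varsigma e_1$, and let
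$$Q=\{x:\|\xi^L(x)-\varsigma e_1\|_\infty\le1\}.$$
Since $r\le101^{-L}$, the set $Q$ contains the ball of radius $r$ about $w$. Downward induction shows that on $Q$
$$\|\xi^s-\zeta_s\|_\infty\le1,\qquad\|\xi^s\|_\infty\le101\qquad(s<L).$$
In particular, $w/R\in B$.

Fix $s<L$. Since $|I|\le d/100$, the mean of the coordinates of $\xi^s$ lies in $[-2,2]$ on $Q$. Hence, on $Q$ and in the units of stage $s$,
$$m=\ell_{i_0}\in[-6,0],\qquad\phi_j\ge97\quad(1\le j\le k).$$
In stage $L$ we have $|\ell_i|\le4$ and $m\ge-4$ on $Q$.

Ignoring repetitions, from stage $s$ to the start of the next stage the functions $a_j$ therefore run on $Q$ through
$$90,\qquad30-\sigma\ell_{i_0},\qquad2+90\theta,$$
while the functions $b_j$ run through
$$-7,\qquad\ell_{i_0},\quad\ell_{i_0}+\tfrac1k,\quad\dots,\quad\ell_{i_0}+1,\qquad2-7\theta.$$
The innermost part of (2.4), in the units of stage $L$, is $90$, $10+\varsigma\ell_1/100$, $-7$. Thus on $Q$ we have $b_j\le a_j$ for all $j$, and all $q_j$ are affine.

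We now compute the vector $p$ in (2.3). Up to the common factor $(101\theta^2)^s$, the first list contributes $-\sigma(88-90\theta)\nabla\ell_{i_0}$. The second contributes
$$\big[(\ell_{i_0}+7)+2+(1-7\theta-\ell_{i_0})\big]\nabla\ell_{i_0}=(10-7\theta)\nabla\ell_{i_0}.$$
These cancel by the choice of $\sigma$. Only the innermost part remains, and
$$p=\frac{97\,\varsigma}{100}\,(101\theta^2)^L\,\nabla\ell_1 .$$
Testing the gap at $(w/R,w/R)$ and using (2.3) and (3.3), we obtain
$$\operatorname{gap}(\hat z)\ge\frac{\theta^{2L}}{300R}\cdot2\ell_1(e_1)\ge\frac{\theta^{2L}}{30300\sqrt d}.\tag{3.4}$$

If $d\le200N$, then $L\le1+400N/d$, and (3.4) gives the lower bound in (3.1). If $d>200N$, including $d=\infty$, let $F$ depend only on the first $200N$ coordinates of each variable. Then $L=1$, and (3.4) with $200N$ in place of $d$ gives the bound again.

*Step 4: The upper bound.* This part uses classical ideas; we give the proof to obtain the exact order. The projection method $z_{n+1}=P_Z[z_n-\tau A(z_n)]$ satisfies, for $w\in Z$,
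$$\langle A(w),z_n-w\rangle\le\langle A(z_n),z_n-w\rangle\le\frac{\|z_n-w\|^2-\|z_{n+1}-w\|^2}{2\tau}+\frac\tau2 .$$
With $\tau=\sqrt{8/N}$, the average of $z_1,\dots,z_N$ has gap at most $\sqrt{8/N}$. This suffices when $N\le5d$.

For $N>5d$ we use central cuts with a certificate as in [11], and treat the constraint as in [4]. Let $D=2d$, let $\gamma$ be as in Proposition 2.3, and put $U_1=\mathbb R^D$. Let $z_n$ be the barycentre of $\gamma|_{U_n}$, and set
$$\bar z_n=P_Zz_n,\qquad g_n=A(\bar z_n)+\frac{z_n-\bar z_n}{\|z_n-\bar z_n\|},\qquad U_{n+1}=\{z\in U_n:\langle g_n,z-z_n\rangle\le0\}.$$
The fraction is omitted when $z_n\in Z$. Then $\|g_n\|\le2$, and for $w\in Z$,
$$\langle A(w),\bar z_n-w\rangle\le\langle A(\bar z_n),\bar z_n-w\rangle\le\langle g_n,z_n-w\rangle .$$
By the minimax theorem, some convex combination of the $\bar z_n$, determined by the answers, has gap at most
$$\omega=\max_{w\in Z}\min_{n\le N}\langle g_n,z_n-w\rangle .$$

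We may assume that $\omega>0$, so that no $g_n$ vanishes. Let $w$ attain the maximum, and put
$$s=\min\{1,\omega\sqrt D/4\},\qquad V=\{v:|\langle g_n,v\rangle|\le4/\sqrt D\ \text{ for all }n\le N\}.$$
Then $w+sV\subset U_{N+1}$. Each slab defining $V$ has measure at least $0.95$, so Proposition 2.3 gives
$$e^{-D}s^D\,0.95^N\le(1-1/e)^N.$$
Hence $s\le e^{1-N/(5d)}<1$, and therefore $\omega\le8d^{-1/2}e^{-N/(5d)}$. ∎

**Corollary 3.3.** (i) *Let $d\ge100$ and $0<\varepsilon\le1$. Up to absolute constant factors, the least number $N\ge1$ of rounds that guarantees gap $\varepsilon$ on $\mathcal M(B)$ is*
$$d\log\Big(1+\frac1{d\varepsilon^2}\Big),$$
*read as $\varepsilon^{-2}$ when $d=\infty$. This holds both for deterministic block algorithms and for deterministic pointwise algorithms.*

(ii) *Let $H=\ell_2$, $\kappa>0$ and $N\ge1$. There is a ball $K$, with radius depending on $\kappa$ and $N$, for which the following holds. Every deterministic block algorithm with $N$ rounds has gap at least $c'/(\kappa N)$ for some smooth $\kappa$-strongly monotone operator bounded by 2 on $Z$. Here $c'>0$ is absolute.*

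*Proof.* For (i), solve (3.1) for $N$, separately in the ranges $N\le d$ and $N\ge d$.

For (ii), let $\omega=c/\sqrt N$, where we may take $c\le1$. Put $s=\omega/(8\kappa)$ and $K=sB$. Consider the operators $A(z/s)+\kappa z$ with $A$ as in Theorem 3.2. The added term is known, so it gives the algorithm no information. Hence, for some $A$, the gap is at least $s\omega-4\kappa s^2=\omega^2/(16\kappa)$. ∎

So strong monotonicity and exact solves together still give no uniform linear rate. Next we allow randomization and several queries per round.

**Theorem 3.4.** *Let $N,\nu\ge1$ and $d\ge10^7\nu N^3$, and let $K=\{x\in B:x_i\ge0\text{ for all }i\}\subset\mathbb R^d$. Consider a randomized block algorithm with $N$ rounds that submits $\nu$ points of $Z$ in each round. Then there is a smooth saddle operator in $\mathcal M(K)$ for which*
$$\mathbb P\Big(\operatorname{gap}(\hat z)\ge\frac1{66\sqrt N}\Big)\ge\frac34 .$$

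*Proof.* Put
$$J=16N+1,\quad\delta=\frac1{4J},\quad R=2\sqrt J,\quad r=\min\{\delta/4,\,d^{-1/2}\}.$$
Let $i_1,i_2,\dots$ be independent and uniform in $\{1,\dots,d\}$, and define
$$\Delta=1,\quad b_0(x)=\min\{0,\min_ix_i\},\quad t_j(x)=x_{i_j}+(j-1)\delta,\quad b_j=b_0+j\delta .$$
Every initial segment is a ladder. Our instance is the one with $J$ steps. By averaging, it is enough to treat a deterministic algorithm on this random instance.

We simulate the algorithm as follows. In each round, read new indices until we meet an $i_k$ at which all $2\nu$ submitted vectors have coordinate at most $\delta/(2R)$. These vectors are nonnegative, so $b_0$ vanishes at their multiples by $R$, and step $k$ stops all of them. Answer with the ladder truncated after step $k$.

A vector in $B$ has at most $256J^3$ coordinates larger than $\delta/(2R)$. Since $512\nu J^3\le d/2$, each new index succeeds with conditional probability at least $1/2$. The expected total number of indices read is thus at most $2N$, and with probability at least $7/8$ that number is at most $J-1$. On this event the simulation agrees with the true run, by Proposition 2.5(ii). The event, and the output on it, depend only on $i_1,\dots,i_{J-1}$.

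At most $64J$ indices $i$ satisfy $\hat x_i+\hat y_i>1/(2R)$, and $65J/d\le1/8$. Hence, with total probability at least $3/4$,
$$i_J\notin\{i_1,\dots,i_{J-1}\},\qquad\hat x_{i_J}+\hat y_{i_J}\le\frac1{2R}.$$
In this case let $w$ have coordinate $2$ at $i_1,\dots,i_{J-1}$, coordinate $1/2$ at $i_J$, and coordinate $r$ elsewhere. Then $w/R\in K$. On the ball of radius $r$ about $w$ we have
$$b_j=j\delta\le a_j,\qquad a_j=1\ \ (j<J),\qquad a_J=t_J.$$
So $p=\frac34e_{i_J}$ in (2.3), and
$$\operatorname{gap}(\hat z)\ge\frac14\Big(\frac1R-\hat x_{i_J}-\hat y_{i_J}\Big)\ge\frac1{8R}\ge\frac1{66\sqrt N}.\qquad∎$$

**Remark 3.5.** The situation changes if one Lipschitz condition of [1] is kept. Let $\mathcal L(K)$ be the class of operators that are continuous, monotone and bounded by 1 on $2B\times K$ and satisfy
$$\|A_1(x,y)-A_1(x',y)\|\le\|x-x'\|\qquad(x,x'\in2B,\ y\in K).\tag{3.5}$$
No modulus of continuity is prescribed for $A_2$, or for $A_1$ in $y$. For this class we combine an extragradient step [10] with an exact proximal step, in the spirit of [2]. The step size is chosen as for Hölder operators [10, 18].

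**Algorithm 3.6.** Fix $N\ge1$, $\tau=\frac12N^{-1/4}$ and $(x_1,y_1)\in Z$. For $n=1,\dots,N$, compute $\bar x_n$, $y_{n+1}\in K$ and $x_{n+1}$ from
$$\begin{cases}\bar x_n=P_K[x_n-\tau A_1(x_n,y_n)],\\ \langle\tau A_2(\bar x_n,y_{n+1})+y_{n+1}-y_n,\,v-y_{n+1}\rangle\ge0,\quad\forall v\in K,\\ x_{n+1}=P_K[x_n-\tau A_1(\bar x_n,y_{n+1})].\end{cases}$$
Return the average $\hat z$ of the points $\bar z_n=(\bar x_n,y_{n+1})$.

The middle inequality has a continuous strongly monotone operator, so it has a unique solution. The algorithm uses at most $2N+1$ rounds.

**Theorem 3.7.** (i) *For every closed convex $K\subset B$ and every $A\in\mathcal L(K)$, Algorithm 3.6 gives $\operatorname{gap}(\hat z)\le12N^{-3/4}$.*

(ii) *Let $H=\ell_2$. For each $N\ge1$ there is a closed convex $K\subset B$ such that every deterministic block algorithm with $N$ rounds has gap at least $c''N^{-3/4}$ for some saddle operator in $\mathcal L(K)$. Here $c''>0$ is absolute.*

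*Proof.* (i) Let $x,y,y'\in K$, and put $v=\frac12[A_1(x,y')-A_1(x,y)]$, so that $\|v\|\le1$. Monotonicity at the points $(x+v,y)$ and $(x,y')$, together with (3.5), gives
$$0\le\|v\|^2-2\|v\|^2+2\|y-y'\|.$$
Thus $\|A_1(x,y')-A_1(x,y)\|^2\le8\|y-y'\|$. With $z_n=(x_n,y_n)$, it follows that
$$\|A_1(\bar z_n)-A_1(z_n)\|^2\le2\|\bar x_n-x_n\|^2+16\|y_{n+1}-y_n\|.\tag{3.6}$$

For $w=(u,v)\in Z$, the three lines of the algorithm yield
$$\begin{aligned}2\tau\langle A_1(z_n),\bar x_n-x_{n+1}\rangle&\le\|x_n-x_{n+1}\|^2-\|\bar x_n-x_{n+1}\|^2-\|\bar x_n-x_n\|^2,\\
2\tau\langle A_2(\bar z_n),y_{n+1}-v\rangle&\le\|y_n-v\|^2-\|y_{n+1}-v\|^2-\|y_{n+1}-y_n\|^2,\\
2\tau\langle A_1(\bar z_n),x_{n+1}-u\rangle&\le\|x_n-u\|^2-\|x_{n+1}-u\|^2-\|x_n-x_{n+1}\|^2.\end{aligned}$$
Add to these the inequality
$$2\tau\langle A_1(\bar z_n)-A_1(z_n),\bar x_n-x_{n+1}\rangle\le\tau^2\|A_1(\bar z_n)-A_1(z_n)\|^2+\|\bar x_n-x_{n+1}\|^2 .$$
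Using (3.6), $2\tau^2\le1$ and $16\tau^2s-s^2\le64\tau^4$, we get
$$2\tau\langle A(\bar z_n),\bar z_n-w\rangle\le\|z_n-w\|^2-\|z_{n+1}-w\|^2+64\tau^4 .$$
Summation and monotonicity give
$$\operatorname{gap}(\hat z)\le\frac4{\tau N}+32\tau^3=12N^{-3/4}.$$

(ii) Put $J=N+2$, $\lambda=J^{-1/2}$, $M=J^{1/4}$ and $\beta=1/(8J^2)$. Index an orthonormal basis $(e_c)$ of $H$ by the nodes of a rooted tree with $J$ levels, in which every node above the last level has countably infinitely many children. Let $\pi_c$ be $\lambda$ times the sum of the basis vectors on the path from the root to $c$. Let $K\subset B$ be the closed convex hull of all $\pi_c$. Along any path $c_1,\dots,c_J$ from the root, every $x\in K$ satisfies
$$\lambda=x_{c_1}\ge x_{c_2}\ge\dots\ge x_{c_J}\ge0.\tag{3.7}$$

We choose a path and vectors $u_j$ while the algorithm runs, counting its output as query $N+1$. Start with the root $c_1$ and $u_1=e_{c_1}$. After query $n$, let $V$ be the span of all vectors submitted so far. As $V$ is finite-dimensional, $c_n$ has a child $c_{n+1}$ with $\|P_Ve_{c_{n+1}}\|\le\beta$. Put $u_{n+1}=e_{c_{n+1}}-P_Ve_{c_{n+1}}$. Define the skew operator
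$$Sy=M\sum_{j=1}^{J-1}\big(\langle y,u_{j+1}\rangle u_j-\langle y,u_j\rangle u_{j+1}\big).$$
The vectors $x_n,y_n$ are orthogonal to $u_j$ for $j>n$, so $Sx_n$ and $Sy_n$ are determined by $u_1,\dots,u_{n+1}$. We can therefore answer every round consistently with the operator $(x,y)\mapsto(Sy,Sx)$ on $Z$.

Let $S_0$ be defined like $S$, with $e_{c_j}$ in place of $u_j$. Then
$$\|S_0\|\le2M,\qquad\|S-S_0\|\le4MJ\beta=M\lambda^2/2.$$
By (3.7), the coordinates of $S_0y$ have absolute sum at most $3M\lambda$ for $y\in K$. Hence
$$\|S\|\le3M,\qquad\|Sy\|\le4M\lambda\quad(y\in K).\tag{3.8}$$
For $w=\pi_{c_J}$ we have $S_0w=M\lambda(e_{c_1}-e_{c_J})$. Moreover $\hat x_{c_J},\hat y_{c_J}\le\beta\le\lambda/8$. So
$$\operatorname{gap}(\hat z)\ge\langle Sw,\hat x+\hat y\rangle\ge2M\lambda(\lambda-\beta)-M\lambda^2\ge\tfrac34M\lambda^2=\tfrac34J^{-3/4}.\tag{3.9}$$

It remains to extend $(Sy,Sx)$ to $2B\times K$ with absolute bounds. Let $P$ be the spectral projection of $S^*S$ for the eigenvalues at least 1, and put $r=8M\lambda$. Then $\|S(I-P)\|\le1$, and $\|Px\|\le\|Sx\|\le r/2$ on $K$.

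Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. The map $\phi(x)=\chi(\|x\|^2)x$ is bounded by 2, and its second derivative is bounded by an absolute constant $C_0$. Define
$$\Phi(x)=x-Px+r\phi(Px/r),\qquad\psi(x)=(\|Px\|-r/2)_+^2,$$
$$F(x,y)=\langle\Phi(x),Sy\rangle+C_0\psi(x).$$

Let $y\in K$. The second derivative of $\langle\Phi(x),Sy\rangle$ in a direction $v$ vanishes when $\|Px\|\le r$. By (3.8), it is at most $\frac12C_0\|Pv\|^2$ in absolute value elsewhere. The function $\psi$ is convex with 2-Lipschitzian gradient, and its second derivative is at least $\|Pv\|^2$ when $\|Px\|\ge r$. Hence $F(\cdot,y)$ is convex with $3C_0$-Lipschitzian gradient. Also, $F$ is affine in $y$.

On $2B\times K$ we have
$$\|\nabla_xF\|\le\|Sy\|+6C_0\le4+6C_0,\qquad\|\nabla_yF\|=\|S\Phi(x)\|\le2+6Mr=50 .$$
On $Z$, the saddle operator of $F$ is $(Sy,Sx)$. After division by $54+6C_0$ it belongs to $\mathcal L(K)$, and (3.9) proves (ii). ∎

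**Remark 3.8.** (1) The exact solve in Algorithm 3.6 is essential. In the worst case over $K\subset\ell_2$, deterministic pointwise algorithms cannot beat $N^{-1/2}$ on $\mathcal L(K)$. To see this, take $A_1=0$, identify $\ell_2$ with $\ell_2\times\ell_2$, and let $A_2$ be a rescaled operator from Theorem 3.2, acting on $y$ alone.

(2) The hypotheses in Remark 3.5 must hold beyond $Z$. If we take $M=1/\lambda$ in the last proof, then $(Sy,Sx)/6$ belongs to $\mathcal M(K)$ and its first component does not depend on $x$. Yet (3.9) gives gap at least $J^{-1/2}/8$.

(3) Theorem 3.4 assumes high dimension and feasible frozen points. Theorem 3.7(ii) assumes a deterministic algorithm that sees the operator only on $Z$. We do not know whether these restrictions can be removed.
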